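\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rl}{R^{\rm lin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bO}{\mathcal{O}}

\title{The Halpern Accelerated Proximal Point Method\\ with Variable Proximal Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Halpern accelerated proximal point method (HiPPM) of Zhang, Zhuang and Zhang combines the anchoring weights $1/k$ with variable proximal parameters $c_k$, but its accelerated rate was established for a constant parameter. We ask how much of the acceleration survives when $c_k$ varies. For every nondecreasing sequence we determine the worst-case residual after $n$ steps up to absolute constants. For $c_k=k$ it has order $n^{-7/4}$, and for geometric growth the anchor gives no gain in order. Planar rotations are extremal in these cases. For oscillating parameters, linear operators no longer determine the rate. We construct a sequence $c_k\to1$ for which the worst-case residual has order $n^{-1}$ over linear monotone operators and order exactly $n^{-5/6}$ over all monotone operators. A polynomial gap also occurs almost surely for independent random parameters. For convex minimization with nondecreasing parameters we prove the sharp rate $1/\sum_{k\le n}c_k$. This gives last-iterate bounds, without a logarithmic factor, for the accelerated inexact augmented Lagrangian method.
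\vskip 6pt \noindent \textbf{Key words}: proximal point method, Halpern acceleration, variable parameters, worst-case rate, resonance.
\vskip 6pt \noindent \textbf{AMS subject classification}: 90C25, 47H05, 68Q25
\end{abstract}

\section{Introduction}

Let $T:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone operator on a real Hilbert space, and consider the problem
\begin{equation}\label{eq:prob}
\text{find } z\in\mathcal H \text{ with } 0\in T(z).
\end{equation}
Write $P_c=(I+cT)^{-1}$. Rockafellar's proximal point method (PPM) \cite{Roc76a} applies $P_{c_1},P_{c_2},\ldots$ in turn. The freedom to change $c_k$ is one of its main features. In the augmented Lagrangian method \cite{Roc76b}, for instance, $c_k$ is the penalty parameter, and it is routinely adjusted during a run.

Zhang, Zhuang and Zhang \cite{ZZZ} keep this freedom and add Halpern's anchoring step \cite{Hal}. If the steps are numbered from $1$ and the resolvents are exact, their method HiPPM is
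\begin{equation}\label{eq:alg}
z^k=\frac1k z^0+\frac{k-1}{k}\bar z^{k-1},\qquad \bar z^k=P_{c_k}(z^k),\qquad k=1,2,\ldots,
\end{equation}
where $\bar z^0=z^0$. We measure progress by the residual
\[
v^k=\frac{z^k-\bar z^k}{c_k}\in T(\bar z^k).
\]
The convergence theorem of \cite{ZZZ} allows any parameters bounded away from zero. Its analysis under regularity uses nondecreasing parameters, and its best augmented Lagrangian bound uses $c_k=ck$. The accelerated estimate $\|v^n\|=\bO(1/n)$, however, is proved only for $c_k\equiv c$. This suggests the question studied here:
\begin{quote}
\emph{What is the worst-case rate of \eqref{eq:alg} for a given sequence $\{c_k\}$, and is it still better than that of the PPM?}
\end{quote}

Put
\[
t_n=\sum_{k=1}^n c_k,\qquad \sigma_n=\Big(\sum_{k=1}^n c_k^2\Big)^{1/2}.
\]
The PPM has residual $\bO(1/\sigma_n)$ for every sequence \cite{BL}. For a constant parameter, Gu and Yang \cite{GY} found its exact worst case. In the same setting, Lieder \cite{Lie} and Kim \cite{Kim} obtained the accelerated order $1/n$, and Park and Ryu \cite{PR} proved a matching complexity lower bound. The hard instances in \cite{GY,PR} are linear or affine. Yang, Lan, Hou, Liang and Toh \cite{YLHLT} recently weakened the tolerances of \cite{ZZZ} and added relaxation and preconditioning, again for a fixed resolvent.

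Less is known for variable parameters. Strong convergence was proved in \cite{KT,Xu} for $c_k\to\infty$, and in \cite{AT} for parameters bounded away from zero. Rates of order $1/n$ for particular convergent parameter sequences appear in \cite{FL}. Jiang and Yoon \cite{JY} accommodate variable steps by tying the anchoring weights to them, which gives a different method (see Remark~\ref{rem:matched}). Suh, Park and Ryu \cite{SPR} study the effect of the anchoring coefficient in continuous time. That model omits the damping caused by the implicit step, which enters the exponents below. To our knowledge, the worst-case rate of \eqref{eq:alg} has not been determined even for $c_k=k$.

Let $R_n$ be the supremum of $\|v^n\|$ over all $\mathcal H$, $T$ and $z^0$ with $\operatorname{dist}(z^0,T^{-1}(0))\le1$. Let $\Rl_n$ be the same supremum over operators whose graph is an affine subspace. Our contributions are the following.
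\begin{itemize}
\item[1.] For every nondecreasing sequence and every $n$,
\[
\frac1{40}\,\frac{m_n}{n\sigma_n}\le \Rl_n\le R_n\le 7\,\frac{m_n}{n\sigma_n},
\qquad\text{where } m_n=\min\{m\ge1: mc_m\ge\sigma_n\}.
\]
The anchor therefore improves on the PPM by a factor of order $n/m_n$. For $c_k=k^p$ this factor is $n^{1/(2p+2)}$.
\item[2.] If $|c_k-1|=\bO(k^{-a})$ with $0\le a<1/2$, then $R_n=\bO(n^{-1/2-a})$, and this order is attained. For $a=1/3$ it is attained by a sequence that preserves full acceleration on every linear problem:
\[
\Rl_n\asymp n^{-1},\qquad R_n\asymp n^{-5/6}.
\]
For independent random parameters near $1$, almost surely $\Rl_n\le n^{-1+o(1)}$ and $R_n\ge n^{-9/10-o(1)}$. The hard operators act on $\mathbb R^3$.
\item[3.] For subdifferentials and nondecreasing parameters, the worst-case residual lies between $1/t_n$ and $9/t_n$. For the augmented Lagrangian method with $c_k=ck$, this replaces the ergodic bound $\bO(\ln n/n^2)$ of \cite[Theorem 4.2]{ZZZ} by a last-iterate bound $\bO(1/n^2)$, provided the tolerances satisfy $\sum k\varepsilon_k<\infty$.
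\end{itemize}

Section~\ref{sec:basic} collects estimates that hold for all parameters. Sections~\ref{sec:mono} and~\ref{sec:osc} treat nondecreasing and oscillating parameters, respectively. Section~\ref{sec:alm} concerns convex minimization and the augmented Lagrangian method, and Section~\ref{sec:concl} states what remains open.

\medskip\noindent\textbf{Notation.} We identify $\mathbb R^2$ with $\mathbb C$, and write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants. The letter $C$ denotes a positive constant that may change from line to line. The positive part, taken componentwise for vectors, is $(\cdot)_+$. Empty sums are $0$ and empty products are $1$.

\section{Halpern acceleration with variable parameters}\label{sec:basic}

In this section $\{c_k\}$ is any positive sequence. We assume that \eqref{eq:prob} has a solution $z^*$ and put $D=\|z^0-z^*\|$. Scaling the graph of $T$ shows that $\|v^n\|\le R_nD$. Define
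\[
r^k=\bar z^k-z^0,\qquad u^k=\bar z^k-z^*,\qquad g^k=kv^k,\qquad b_k=-\langle r^k,g^k\rangle,
\]
with $g^0=0$ and $b_0=0$. The iteration reads $kr^k=(k-1)r^{k-1}-c_kg^k$, so that
\begin{equation}\label{eq:diff}
(k-1)(r^k-r^{k-1})=-r^k-c_kg^k,\qquad k(r^k-r^{k-1})=-r^{k-1}-c_kg^k.
\end{equation}
For a constant parameter, inequality \eqref{eq:lyap} below is the usual potential argument for Halpern's iteration \cite{Lie,Dia}.

\begin{lemma}\label{lem:basic}
For all $n,k\ge1$,
\begin{gather}
n\|u^n\|^2+\sum_{j=1}^n jc_j\big(2\langle u^j,v^j\rangle+c_j\|v^j\|^2\big)\le nD^2,\label{eq:energy}\\
\tfrac12\|g^k\|^2-\tfrac12\|g^{k-1}\|^2+\tfrac12\|g^k-g^{k-1}\|^2\le \frac{b_k-b_{k-1}}{c_k}.\label{eq:lyap}
\end{gather}
Moreover, $\|u^k\|\le D$, $\|r^k\|\le2D$ and $-2D\|g^k\|\le b_k\le D\|g^k\|$.
\end{lemma}

\begin{proof}
We have $u^j+c_jv^j=\frac1j(z^0-z^*)+\frac{j-1}{j}u^{j-1}$. By convexity, $j\|u^j+c_jv^j\|^2\le D^2+(j-1)\|u^{j-1}\|^2$, and summing gives \eqref{eq:energy}. Monotonicity gives $\langle u^j,v^j\rangle\ge0$. The last three assertions follow, because $b_k=\langle z^0-z^*-u^k,g^k\rangle$.

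For $k\ge2$, monotonicity also gives $\langle r^k-r^{k-1},(k-1)g^k-kg^{k-1}\rangle\ge0$, and for $k=1$ this is trivial. By \eqref{eq:diff} it is equivalent to $c_k\langle g^k,g^k-g^{k-1}\rangle\le b_k-b_{k-1}$, which is \eqref{eq:lyap}.
\end{proof}

For $T(z)=\lambda z$ on $\mathbb C$ and $z^0=1$, we have $k\bar z^k=Y_k(\lambda)$, where
\begin{equation}\label{eq:Y}
Y_0=0,\qquad (1+c_k\lambda)Y_k=Y_{k-1}+1.
\end{equation}
A standard argument reduces all linear problems to the rotations $\lambda=i\omega$.

\begin{lemma}\label{lem:lin}
One has $\displaystyle \Rl_n=\frac1n\sup_{\omega>0}\omega|Y_n(i\omega)|\ge\frac1{nc_n}$.
\end{lemma}

\begin{proof}
After a translation, $z^*=0$ and the graph of $T$ is a subspace. Then $U=2P_1-I$ is linear, $\|U\|\le1$, and
\[
P_c=(I+U)\big((1+c)I+(1-c)U\big)^{-1}.
\]
Hence $v^n=\varrho(U)z^0$, where $\varrho$ is a real rational function that does not depend on $T$ and has no pole in the closed unit disc. Von Neumann's inequality \cite{vN} states that $\|\varrho(U)\|\le\max_{|\zeta|=1}|\varrho(\zeta)|$ for such $\varrho$ and $U$. The operators $T=i\omega$ give $U=(1-i\omega)/(1+i\omega)$, and these points are dense in the unit circle. Since $\omega$ and $-\omega$ give conjugate values, the equality follows. For the inequality, let $\omega\to\infty$.
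\end{proof}

The next lemma extends our upper bounds to inexact resolvents.

\begin{lemma}\label{lem:inexact}
Let $\hat z^k,\check z^k$ replace $z^k,\bar z^k$ in \eqref{eq:alg}, with the same $z^0$ and with $\|\check z^k-P_{c_k}(\hat z^k)\|\le\varepsilon_k$. Put $\mathcal E_n=\sum_{k\le n}k\varepsilon_k$. Then $\|\hat z^n-z^n\|\le\mathcal E_{n-1}/n$ and
\[
\frac{\|\hat z^n-\check z^n\|}{c_n}\le\|v^n\|+\frac{\mathcal E_n}{nc_n}\le R_n(D+\mathcal E_n).
\]
\end{lemma}

\begin{proof}
Nonexpansiveness of $P_{c_k}$ gives $k\|\check z^k-\bar z^k\|\le(k-1)\|\check z^{k-1}-\bar z^{k-1}\|+k\varepsilon_k$. Therefore $n\|\hat z^n-z^n\|=(n-1)\|\check z^{n-1}-\bar z^{n-1}\|\le\mathcal E_{n-1}$. Since $I-P_{c_n}$ is also nonexpansive, $\|\hat z^n-\check z^n\|\le c_n\|v^n\|+\mathcal E_{n-1}/n+\varepsilon_n$. Lemma~\ref{lem:lin} gives the last inequality.
\end{proof}

\section{The rate of convergence for nondecreasing parameters}\label{sec:mono}

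We first show that $\|g^k\|$ cannot grow much once the parameter is large.

\begin{lemma}\label{lem:almost}
If $\{c_k\}$ is nondecreasing, then
\[
\|g^n\|\le \frac{2D}{c_1}\qquad\text{and}\qquad \|g^n\|\le\|g^m\|+\frac{3D}{c_m}\quad(1\le m\le n).
\]
\end{lemma}

\begin{proof}
Let $0\le m<n$, and let $G=\|g^l\|$ be the largest of $\|g^{m+1}\|,\ldots,\|g^n\|$. Summing \eqref{eq:lyap} over $m<k\le l$ gives
\[
\tfrac12G^2\le\tfrac12\|g^m\|^2-\frac{b_m}{c_{m+1}}+\frac{b_l}{c_l}+\sum_{k=m+1}^{l-1}\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)b_k.
\]
The coefficients of $b_{m+1},\ldots,b_l$ are nonnegative and add up to $1/c_{m+1}$. With $\gamma=D/c_{m+1}$, Lemma~\ref{lem:basic} yields
\[
G^2\le\|g^m\|^2+4\gamma\|g^m\|+2\gamma G.
\]
For $m=0$ this gives $G\le2\gamma$. In general it gives $(G-\gamma)^2\le(\|g^m\|+2\gamma)^2$, and so $G\le\|g^m\|+3\gamma$.
\end{proof}

\begin{theorem}\label{th:mono}
Let $\{c_k\}$ be nondecreasing and let $m_n=\min\{m\ge1:mc_m\ge\sigma_n\}$. Then, for every $n\ge1$,
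\[
\frac1{40}\,\frac{m_n}{n\sigma_n}\le\Rl_n\le R_n\le7\,\frac{m_n}{n\sigma_n}.
\]
\end{theorem}

\begin{proof}
Dividing all parameters by $\sigma_n$ and multiplying $T$ by $\sigma_n$, we may assume $\sigma_n=1$. Write $m=m_n$. Since $nc_n\ge1$, we have $m\le n$. By definition, $c_m\ge1/m$, and $c_k<1/(m-1)$ for $k<m$.

\emph{Upper bound.} We compare the given run with a second run from $z^0$ that uses the parameters $\tilde c_k=\max\{c_k,c_m\}$. Its quantities carry a tilde. By Lemma~\ref{lem:almost}, $\|\tilde g^k\|\le2D/c_m\le2mD$ for all $k$.

Put $\delta^k=k(u^k-\tilde u^k)$. For $k\ge m$ both runs use the same parameter, so $\delta^k+c_k(g^k-\tilde g^k)=\delta^{k-1}$. Monotonicity gives $\langle\delta^k,g^k-\tilde g^k\rangle\ge0$. Squaring and summing, we obtain
\begin{equation}\label{eq:compare}
\sum_{k=m}^nc_k^2\|g^k-\tilde g^k\|^2\le\|\delta^{m-1}\|^2\le4(m-1)^2D^2.
\end{equation}
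We also have $\sum_{k=m}^nc_k^2\ge(m-1)^2/m^2$. This is trivial for $m=1$. For $m=2$ the sum is at least $1/2$, because $c_1\le c_2$. For $m\ge3$ it is at least $1-1/(m-1)\ge(m-1)^2/m^2$.

Hence \eqref{eq:compare} provides an index $k\in[m,n]$ with $\|g^k-\tilde g^k\|\le2mD$. For this index $\|g^k\|\le4mD$, and Lemma~\ref{lem:almost} gives $\|g^n\|\le4mD+3D/c_k\le7mD$.

\emph{Lower bound.} Let $\Pi_j(\lambda)=\prod_{k\le j}(1+c_k\lambda)$, so that $Y_n=\sum_{j=0}^{n-1}\Pi_j/\Pi_n$. The terms of this sum oscillate on the imaginary axis, but they are positive at $\lambda=-1/2$. We transfer a lower bound from that point to the axis. Define
\[
H(\lambda)=\lambda e^{\lambda^2}\sum_{j=0}^{n-1}\Pi_j(\lambda).
\]
From $|1+c\lambda|^2\le\exp(2c\re\lambda+c^2|\lambda|^2)$ we get
\begin{equation}\label{eq:Pi}
|\Pi_j(\lambda)|\le\exp\big(t_j\re\lambda+|\lambda|^2/2\big)\qquad(0\le j\le n).
\end{equation}
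Thus the entire function $H$ is bounded on the strip $-1\le\re\lambda\le0$. On the right edge, Lemma~\ref{lem:lin} and \eqref{eq:Pi} give
\[
|H(i\omega)|=e^{-\omega^2}|\Pi_n(i\omega)|\,|\omega Y_n(i\omega)|\le n\Rl_n.
\]
For $j\ge m$ we have $t_j\ge(j-m+1)/m$, so $\sum_{j=0}^{n-1}e^{-t_j}\le2m$. On the left edge, therefore,
\[
|H(-1+i\omega)|\le2m\,e^{3/2}\sqrt{1+\omega^2}\,e^{-\omega^2/2}\le2m\,e^{3/2}.
\]
Finally, $c_k\le1$ for $k\le n$, so $\Pi_j(-1/2)\ge(1-t_j/2)_+$. Since $t_j\le j/(m-1)$ for $1\le j<m$, the terms with $j<m$ add up to at least $3m/4$. Hence $|H(-1/2)|\ge\frac38e^{1/4}m$.

By Hadamard's three lines theorem, $|H(-1/2)|^2$ is at most the product of the suprema of $|H|$ on the two edges. It follows that $n\Rl_n\ge9m/(128e)\ge m/40$.
\end{proof}

For comparison, the worst-case residual of the PPM lies between $e^{-1/2}/\sigma_n$ and $1/\sigma_n$. The upper bound is from \cite{BL}, and the rotation $T=i/\sigma_n$ gives the lower bound. The gain from anchoring is thus of order $n/m_n$.

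\begin{corollary}\label{cor:power}
If $c_k=ck^p$ with $c>0$ and $p\ge0$, then
\[
R_n\asymp n^{-p-\frac12-\frac1{2p+2}}.
\]
If $c_k=c\gamma^k$ with $\gamma>1$, then $R_n\asymp1/\sigma_n$.
\end{corollary}

\begin{proof}
In the first case $\sigma_n\asymp n^{p+1/2}$ and $m_n\asymp n^{(2p+1)/(2p+2)}$. In the second case $n\gamma^{m_n}\ge\gamma^n$, so $n-\log_\gamma n\le m_n\le n$.
\end{proof}

For $c_k=ck$ we get $R_n\asymp n^{-7/4}$. The worst-case squared fixed-point residual $\|z^n-P_{c_n}(z^n)\|^2$ then has order $n^{-3/2}$. So the bound $\bO(1/n^2)$ of \cite{ZZZ} does not extend to this choice.

\begin{remark}\label{rem:matched}
The loss comes from using weights that ignore the parameters. Suppose that the weights $1/k$ and $(k-1)/k$ in \eqref{eq:alg} are replaced by $c_k/t_k$ and $t_{k-1}/t_k$, in the spirit of \cite{JY}. With $g^k=t_kv^k$, the proof of \eqref{eq:lyap} gives the same inequality without the divisor $c_k$. Summing it yields $\|v^n\|\le2D/t_n$ for every positive sequence. By Corollary~\ref{cor:power}, HiPPM misses this rate for every $p>0$.
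\end{remark}

\section{The rate of convergence for oscillating parameters}\label{sec:osc}

\subsection{An upper bound}

A deviation of $c_k$ from a constant acts like an error in the resolvent. The following bound is analogous to the estimates for square-summable weighted errors in \cite{YLHLT}.

\begin{proposition}\label{prop:amp}
Let $\inf_kc_k>0$ and $|c_k-1|=\bO(k^{-a})$, where $0\le a<1/2$. Then $R_n=\bO(n^{-1/2-a})$.
\end{proposition}

\begin{proof}
Let $D\le1$ and $\xi_k=1/c_k-1=\bO(k^{-a})$. The constants below depend only on $\{c_k\}$ and $a$. By \eqref{eq:diff},
\[
b_k-b_{k-1}=-\langle r^{k-1},g^k-g^{k-1}\rangle+\tfrac1k\langle r^{k-1}+c_kg^k,g^k\rangle.
\]
Since $\|r^{k-1}\|\le2$, it follows that
\[
\xi_k(b_k-b_{k-1})\le\tfrac12\|g^k-g^{k-1}\|^2+2\xi_k^2+Ck^{-1-a}(1+\|g^k\|^2).
\]
Insert this in \eqref{eq:lyap}, sum over $k$, and use $b_n\le\|g^n\|\le1+\frac14\|g^n\|^2$. The result is
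\[
\|g^n\|^2\le C_0n^{1-2a}+C_0\sum_{k=1}^nk^{-1-a}\|g^k\|^2
\]
for some constant $C_0$. If $a=0$, the last sum is $\bO(n)$ by \eqref{eq:energy}. If $a>0$, choose $k_0$ with $C_0\sum_{k>k_0}k^{-1-a}\le1/2$. The terms with $k\le k_0$ are bounded by \eqref{eq:energy}, and taking maxima gives $\max_{k\le n}\|g^k\|^2\le Cn^{1-2a}$.
\end{proof}

\subsection{Monotone operators that follow a drifting frequency}

Oscillating parameters can resonate with a rotation. If their frequency drifts, a fixed rotation stays in resonance only for a short time. A nonlinear operator can do better, because it can use an extra coordinate as a clock and adjust its speed of rotation. The effect resembles autoresonance in nonlinear oscillators \cite{FF}. We now estimate how fast the speed can change without violating monotonicity.

For the rest of this section, $0.95\le c_k\le1.06$ for all $k$. In this subsection all constants are absolute. Given real numbers $\kappa$ and $\theta_k$, put $\lambda_k=\kappa+i\theta_k$ and define
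\begin{equation}\label{eq:Yvar}
Y_0=0,\quad(1+c_k\lambda_k)Y_k=Y_{k-1}+1,\qquad
\Phi_k=\sum_{j\le k}c_j\theta_j,\qquad S_k=\sum_{j\le k}(1-c_j)e^{i\Phi_{j-1}}.
\end{equation}

\begin{lemma}\label{lem:planar}
Let $0<\omega\le1$, $0\le\kappa\le\omega^2$, $\theta_k\in[\omega/2,2\omega]$ and $\sum_{k<n}|\theta_{k+1}-\theta_k|\le\omega$.
\begin{itemize}
\item[\rm(a)] One has $|Y_n|\le C\omega^{-1}+C\max_{0\le k<n}e^{-\omega^2(n-k)/20}|S_n-S_k|$.
\item[\rm(b)] Suppose that $n\le5\omega^{-2}$, $|\zeta|=1$, $B\ge\omega^{-1}$, and $\re\big(\zeta(S_n-S_k)\big)\ge-B$ for $0\le k\le n$. Then $|Y_n|\ge C^{-1}\re(\zeta S_n)-CB$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\lambda_0=\lambda_1$ and $Z_k=Y_k-1/\lambda_k$. Then
\[
(1+c_k\lambda_k)Z_k=Z_{k-1}+(1-c_k)+(1/\lambda_{k-1}-1/\lambda_k).
\]
Here $|1+c_k\lambda_k|\ge1$, $|1/\lambda_k|\le2/\omega$ and $\sum_{k\le n}|1/\lambda_{k-1}-1/\lambda_k|\le4/\omega$. Solving the recursion gives
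\begin{equation}\label{eq:rep}
\Big|e^{i\Phi_n}Y_n-\sum_{k=1}^nq_k(S_k-S_{k-1})\Big|\le\frac8\omega,\qquad
q_k=\prod_{j=k}^n\frac{e^{ic_j\theta_j}}{1+c_j\lambda_j}.
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^nq_k(S_k-S_{k-1})=q_1S_n+\sum_{k=1}^{n-1}(q_{k+1}-q_k)(S_n-S_k).
\end{equation}
We have $|1+c_j\lambda_j|\ge e^{\omega^2/10}$ and $|1+c_j\lambda_j-e^{ic_j\theta_j}|\le4\omega^2$. Hence $|q_k|\le e^{-\omega^2(n-k+1)/10}$ and $|q_{k+1}-q_k|\le4\omega^2|q_k|$. Since $\sum_{j\ge0}\omega^2e^{-\omega^2j/20}\le C$, part (a) follows.

For (b), each factor of $q_k$ has argument
\[
c_j\theta_j-\arctan\frac{c_j\theta_j}{1+c_j\kappa}=\bO(\omega^3)
\]
and modulus between $(1+C\omega^2)^{-1}$ and $1$. As $n\le5\omega^{-2}$, we obtain
\[
q_k=|q_k|+\bO(\omega),\qquad C^{-1}\le|q_1|\le\cdots\le|q_n|\le1.
\]
Because $|S_k-S_{k-1}|\le1$, replacing $q_k$ by $|q_k|$ in \eqref{eq:rep} costs $\bO(n\omega)=\bO(1/\omega)$. Now apply \eqref{eq:abel} with $|q_k|$ in place of $q_k$, multiply by $\zeta$, and take real parts.
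\end{proof}

Write $S_k(\omega)=\sum_{j\le k}(1-c_j)e^{i\omega t_{j-1}}$ for the sums with constant frequency. For $\omega\ge1$, the recursion \eqref{eq:Y} gives $\omega|Y_n(i\omega)|\le\omega\sum_{j\ge1}(1+0.9\,\omega^2)^{-j/2}\le C$. Together with Lemmas~\ref{lem:lin} and~\ref{lem:planar}(a), this shows that
\begin{equation}\label{eq:linbound}
n\Rl_n\le C+C\sup_{0<\omega\le1}\ \max_{0\le k<n}\ \omega\,e^{-\omega^2(n-k)/20}\,|S_n(\omega)-S_k(\omega)|.
\end{equation}
The next result realizes a varying frequency with one fixed operator.

\begin{proposition}\label{prop:track}
There is an absolute constant $\beta\in(0,1/15]$ with the following property. Let $N\ge1$ be an integer, $\omega=N^{-1/2}$ and $\kappa=1/(20N)$. Let $\vartheta:[0,\infty)\to[\omega/2,2\omega]$ be $\Lambda$-Lipschitz and constant on $[0,N]$. Put $\Phi(t)=\int_0^t\vartheta$, and use
\[
\theta_k=\frac{\Phi(t_k)-\Phi(t_{k-1})}{c_k}
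\]
in \eqref{eq:Yvar}, so that $\Phi_k=\Phi(t_k)$. Suppose that, for some $A\ge\sqrt N$,
\begin{equation}\label{eq:budget}
\max_{k<5N}|S_k|\le A,\qquad \Lambda AN\le\beta.
\end{equation}
Then Lemma~\ref{lem:planar} applies for every $n<5N$. Moreover, there are a maximal monotone operator $T$ on $\mathbb R^3$ with $0\in T(0)$ and a point $z^0$ with $\|z^0\|=\sqrt2$ such that
\[
\|v^n\|\ge\tfrac1{10}N^{-3/2}|Y_n|\qquad(1\le n<5N).
\]
\end{proposition}

\begin{proof}
All indices below are less than $5N$. Since $\theta_k$ is the mean of $\vartheta$ on $[t_{k-1},t_k]$,
\begin{equation}\label{eq:thetalip}
|\theta_k-\theta_l|\le3\Lambda(k-l)\qquad(l<k).
\end{equation}
The total variation of $\{\theta_k\}$ is thus at most $15\Lambda N\le15\beta/A\le\omega$. So Lemma~\ref{lem:planar} applies, and part (a) gives $|Y_k|\le C_1A$ with $C_1$ independent of $\beta$.

\emph{The clock.} Define $s_0=1$ and $(1+c_k\kappa)s_k=\frac1k+\frac{k-1}ks_{k-1}$. Then $0<s_k\le1$ and
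\[
1-s_k=\frac\kappa k\sum_{j\le k}jc_js_j\le0.53\,\kappa(k+1)\le0.14.
\]
Consequently,
\begin{equation}\label{eq:clock}
s_{k-1}-s_k=\kappa c_ks_k-\frac{1-s_{k-1}}k\ge(0.95\cdot0.86-0.53)\kappa\ge\frac\kappa4.
\end{equation}

\emph{The trajectory.} In $\mathbb R\times\mathbb C$, put $w_k=Y_k/k$ and
\[
z^0=(1,1),\qquad\bar z^k=(s_k,w_k),\qquad v^k=(\kappa s_k,\lambda_kw_k).
\]
By construction,
\begin{equation}\label{eq:consistent}
\bar z^k+c_kv^k=\frac1kz^0+\frac{k-1}k\bar z^{k-1}.
\end{equation}

\emph{Monotonicity.} We claim that the pairs $(\bar z^k,v^k)$, together with $(0,0)$, form a monotone set. First, $\langle\bar z^k,v^k\rangle=\kappa\|\bar z^k\|^2\ge0$. Next, let $l<k$. The identity $\lambda_kw_k-\lambda_lw_l=\lambda_l(w_k-w_l)+i(\theta_k-\theta_l)w_k$ gives
\[
\langle\bar z^k-\bar z^l,v^k-v^l\rangle\ge\kappa(s_l-s_k)^2+\kappa|w_k-w_l|^2-|\theta_k-\theta_l|\,|w_k|\,|w_k-w_l|.
\]
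The right side is nonnegative if
\begin{equation}\label{eq:need}
|\theta_k-\theta_l|\,|w_k|\le2\kappa(s_l-s_k).
\end{equation}
If $t_k\le N$, then $\theta_k=\theta_l$ and \eqref{eq:need} holds. Otherwise $k\ge N/2$, so $|w_k|\le2C_1A/N$. By \eqref{eq:budget} and \eqref{eq:thetalip}, the left side of \eqref{eq:need} is then at most $6C_1\beta(k-l)/N^2$. By \eqref{eq:clock}, the right side is at least $(k-l)/(800N^2)$. The claim follows with $\beta=\min\{1/15,\,1/(4800C_1)\}$.

Let $T$ be a maximal monotone extension of this set. By \eqref{eq:consistent}, the points $\bar z^k$ are the iterates \eqref{eq:alg} for $T$. Finally, $\|v^n\|\ge|\lambda_n||Y_n|/n\ge\omega|Y_n|/(10N)$.
\end{proof}

\subsection{Linear operators do not determine the rate}

We use van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Stein}. It states that, for a smooth real function $\phi$ on an interval, $|\int e^{i\phi}|\le3/\mu$ if $\phi'$ is monotone and $|\phi'|\ge\mu$, and $|\int e^{i\phi}|\le8/\sqrt\mu$ if $|\phi''|\ge\mu$.

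\begin{theorem}\label{th:gap}
For every $a\in[0,1/2)$ there is a sequence $c_k\in[0.95,1.06]$ with $|c_k-1|=\bO(k^{-a})$ such that
\[
R_n\asymp n^{-1/2-a}\qquad\text{and}\qquad\Rl_n=\bO\big(n^{-\min\{1,\,(1+3a)/2\}}\big).
\]
In particular, for $a=1/3$ one has $c_k\to1$, $\Rl_n\asymp n^{-1}$ and $R_n\asymp n^{-5/6}$.
\end{theorem}

\begin{proof}
\emph{The parameters.} For $M\in\{1,2,4,\ldots\}$, let
\[
\vartheta_M(t)=M^{-1/2}+\beta M^{a-2}\min\{(t-M)_+,M\},\qquad\phi_M(t)=\int_0^t\vartheta_M.
\]
Then $M^{-1/2}\le\vartheta_M\le1.1\,M^{-1/2}$. We call $[M,2M)$ the block $M$. Define $h=0$ on $[0,1)$ and
\[
h(t)=\tfrac1{20}M^{-a}\cos\phi_M(t)\qquad\text{on the block }M.
\]
Define $t_k$ by $\int_0^{t_k}(1+h)=k$, and let $c_k=t_k-t_{k-1}$. Then $c_k\in[0.95,1.06]$ and
\[
1-c_k=\int_{t_{k-1}}^{t_k}h=\bO(k^{-a}).
\]
If $\Phi_j=\Phi(t_j)$ for a function $\Phi$ with $|\Phi'|\le2\omega$, it follows that
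\begin{equation}\label{eq:int}
S_n-S_k=\int_{t_k}^{t_n}h(t)e^{i\Phi(t)}\,dt+\bO\big(\omega(n-k)\big).
\end{equation}

\emph{Linear operators.} Take $\Phi(t)=\omega t$. The error term in \eqref{eq:int} contributes $\bO(1)$ to \eqref{eq:linbound}. Split the integral into blocks. On the block $M$ the phases are $\omega t\pm\phi_M(t)$, and their derivatives are affine.

If $\omega\sqrt M\notin[1/2,3]$, both derivatives have modulus at least $\omega/2$. Such a block contributes $\bO(M^{-a})$ to $\omega|\int he^{i\omega t}|$. At most six blocks remain. On each of them the second derivatives have modulus $\beta M^{a-2}$, so the contribution is
\[
\bO\big(M^{-1/2}\,M^{-a}\,M^{1-a/2}\big)=\bO\big(M^{(1-3a)/2}\big).
\]
The sum of $M^{-a}$ over the blocks $M\le t_n$ is bounded if $a>0$, and is $\bO(\ln(n+1))$ if $a=0$. Hence $n\Rl_n=\bO(1+n^{(1-3a)/2})$. Lemma~\ref{lem:lin} supplies the lower bound of order $1/n$.

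\emph{Nonlinear operators.} For large $n$, let $N$ be the power of two with $2N\le t_n<4N$. Then $n<5N$. Apply Proposition~\ref{prop:track} with
\[
\vartheta=\vartheta_N,\qquad\Lambda=\beta N^{a-2},\qquad A=N^{1-a}.
\]
Condition \eqref{eq:budget} holds, because $|S_k|\le\frac1{20}\sum_{M\le4N}M^{1-a}\le N^{1-a}$ for $k<5N$, the sum being over powers of two.

Consider \eqref{eq:int} with $\Phi=\phi_N$. On a block $M\le2N$ the phases are $\phi_N\pm\phi_M$. The phase $\phi_N-\phi_N$ vanishes. Every other phase has an affine derivative of modulus at least $M^{-1/2}/5$ on its block, and so contributes $\bO(\sqrt M)$. Uniformly in $0\le k\le n$, we obtain
\[
S_n-S_k=\tfrac1{40}N^{-a}\operatorname{length}\big([t_k,t_n]\cap[N,2N]\big)+\bO(\sqrt N).
\]
Lemma~\ref{lem:planar}(b), with $\zeta=1$ and $B=C\sqrt N$, gives $|Y_n|\ge C^{-1}N^{1-a}-C\sqrt N$. Since $a<1/2$, Proposition~\ref{prop:track} yields $R_n\ge C^{-1}n^{-1/2-a}$ for all large $n$. Proposition~\ref{prop:amp} gives the matching upper bound.
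\end{proof}

For $a=0$, the theorem shows that varying the parameter by a few percent can reduce HiPPM to the order $n^{-1/2}$ of the PPM.

\begin{remark}
A single operator on $\ell^2$ exhibits the slow rate up to a logarithm. The operator built for $N=2^j$ serves all $n$ with $2N\le t_n<4N$. Scale its graph and its starting point by $1/j$, and take the direct sum over $j\ge1$. The sum is maximal monotone, has a zero at the origin, and satisfies $\|v^n\|\ge C^{-1}n^{-1/2-a}/\ln n$ for all large $n$.
\end{remark}

A gap between $R_n$ and $\Rl_n$ also occurs for typical sequences. In the next theorem the worst case is taken after the sequence has been drawn.

\begin{theorem}\label{th:random}
Let $c_1,c_2,\ldots$ be independent and identically distributed in $[0.95,1.05]$, with mean $1$ and positive variance. Almost surely there is a finite $C$ such that, for all large $n$,
\[
\Rl_n\le C\,\frac{\sqrt{\ln n}}n\qquad\text{and}\qquad R_n\ge\frac{n^{-9/10}}{C\sqrt{\ln n}}.
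\]
\end{theorem}

\begin{proof}
\emph{Linear operators.} Let $\mathcal F_k$ be generated by $c_1,\ldots,c_k$. For fixed $\omega$, the sequence $S_k(\omega)$ is a martingale with increments of modulus at most $1$. Azuma's inequality, applied to the real and imaginary parts, gives
\[
\mathbb P\Big(|S_k(\omega)-S_j(\omega)|\ge5\sqrt{(k-j)\ln k}\Big)\le4k^{-25/4}\qquad(0\le j<k).
\]
The difference $S_k(\omega)-S_j(\omega)$ is $k^2$-Lipschitz in $\omega$. Take a union bound over $j$ and over a grid of $k^2$ frequencies, and apply the Borel--Cantelli lemma. Almost surely there is a finite $K$ such that
\begin{equation}\label{eq:flat}
|S_k(\omega)-S_j(\omega)|\le K\sqrt{(k-j)\ln(k+1)}\qquad(0\le j<k,\ 0<\omega\le1).
\end{equation}
Since $xe^{-x^2/20}$ is bounded, \eqref{eq:linbound} gives the first assertion.

\emph{Local changes of phase.} For large $n$, put
\[
N=\lfloor n/3\rfloor,\qquad\omega=N^{-1/2},\qquad L=N^{4/5}\ln N,\qquad M=\lfloor N/L\rfloor.
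\]
Fix a smooth real function $\chi$, supported in $[0,1]$ and equal to $\pi$ on $[1/3,2/3]$. For $1\le l\le M$, let $\chi_l(t)=\chi((t-N)/L-l+1)$ and
\[
X_{l,k}=\sum_{j\le k}(1-c_j)e^{i\omega t_{j-1}}\big(e^{i\chi_l(t_{j-1})}-1\big),\qquad X_l=X_{l,n}.
\]
For $l\le M+1$, let $\tau_l$ be the first $k$ with $t_k\ge N+(l-1)L$. This is a stopping time, and $\tau_l\le n$. Only the indices $\tau_l<j\le\tau_{l+1}$ contribute to $X_l$, so $X_l$ is $\mathcal F_{\tau_{l+1}}$-measurable.

There are at most $2L$ such indices. The factor multiplying $1-c_j$ is $\mathcal F_{j-1}$-measurable and has modulus at most $2$, with equality for at least $L/4$ indices. Orthogonality of martingale increments and Azuma's tail bound therefore give
\[
\mathbb E\big(|X_l|^2\mid\mathcal F_{\tau_l}\big)\ge L\operatorname{Var}(c_1),\qquad
\mathbb E\big(|X_l|^4\mid\mathcal F_{\tau_l}\big)\le CL^2.
\]
By the Paley--Zygmund inequality, $\mathbb P(|X_l|\ge p\sqrt L\mid\mathcal F_{\tau_l})\ge p$ for some $p>0$ that depends only on $\operatorname{Var}(c_1)$. Apply Azuma's inequality to the indicators of these events. At least $pM/2$ of the events occur, except with probability $e^{-p^2M/8}$. These probabilities are summable in $n$. Hence, almost surely, for all large $n$,
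\begin{equation}\label{eq:mass}
\sum_{l=1}^M|X_l|\ge\tfrac12p^2M\sqrt L.
\end{equation}

\emph{Nonlinear operators.} Fix a sequence satisfying \eqref{eq:flat} and \eqref{eq:mass}. The constants may now depend on it. Choose $\zeta\in\{\pm1,\pm i\}$ with $\sum_l(\re\zeta X_l)_+\ge\frac14\sum_l|X_l|$. Let $J=\{l:\re\zeta X_l>0\}$ and
\[
\Phi(t)=\omega t+\sum_{l\in J}\chi_l(t).
\]
For large $n$, the function $\vartheta=\Phi'$ takes values in $[\omega/2,2\omega]$, is constant on $[0,N]$, and has Lipschitz constant $\Lambda=\bO(L^{-2})$. The supports of the $\chi_l$ do not overlap, so
\[
S_k=S_k(\omega)+\sum_{l\in J}X_{l,k}.
\]
The total variation of $e^{i\chi_l}$ is bounded independently of $l$ and $n$. Summation by parts and \eqref{eq:flat} thus give $|X_{l,k}|\le C\sqrt{L\ln N}$. We may therefore take $A=CN\sqrt{(\ln N)/L}$, and then
\[
\Lambda AN=\bO\big(N^2L^{-5/2}\sqrt{\ln N}\big)=\bO\big((\ln N)^{-2}\big).
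\]
So \eqref{eq:budget} holds for large $n$.

For each $k\le n$, the difference $X_l-X_{l,k}$ equals $0$ or $X_l$ for all but at most one $l$. With $B=C\sqrt{N\ln N}$, it follows that
\[
\re\big(\zeta(S_n-S_k)\big)\ge-B,\qquad\re(\zeta S_n)\ge\tfrac18p^2M\sqrt L-B.
\]
Here $M\sqrt L\asymp N^{3/5}/\sqrt{\ln N}$, which dominates $B$. Lemma~\ref{lem:planar}(b) and Proposition~\ref{prop:track} give the second assertion.
\end{proof}

\section{Accelerated inexact augmented Lagrangian method}\label{sec:alm}

The augmented Lagrangian method applies HiPPM to a subdifferential, which excludes the rotations used in Theorem~\ref{th:mono}. In this case HiPPM has the same order as G\"uler \cite{Gul} proved for the PPM.

\begin{theorem}\label{th:convex}
Let $T=\partial f$, where $f$ is proper, lower semicontinuous and convex, and let $\{c_k\}$ be nondecreasing. Then
\[
f(\bar z^n)-f(z^*)\le\frac{D^2}{t_n},\qquad\|v^n\|\le\frac{9D}{t_n}.
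\]
For every $n$ there is such an instance with $D=1$ and $\|v^n\|=1/t_n$.
\end{theorem}

\begin{proof}
Let $E_0=0$ and $E_k=k(f(\bar z^k)-f(z^*))$. Apply the subgradient inequality at $\bar z^k$ to the point $z^*$ with weight $1$, and to $\bar z^{k-1}$ with weight $k-1$ if $k\ge2$. By \eqref{eq:diff},
\[
E_k-E_{k-1}\le\langle v^k,z^0-z^*\rangle-kc_k\|v^k\|^2\le\frac{D^2}{2kc_k}-\frac{kc_k}2\|v^k\|^2.
\]
Multiplying by $t_{k-1}$ and using $t_{k-1}\le kc_k$, we obtain
\[
t_kE_k-t_{k-1}E_{k-1}\le c_kE_k+\tfrac12D^2-\tfrac12kc_kt_{k-1}\|v^k\|^2.
\]
Since $E_k\le k\langle u^k,v^k\rangle$, inequality \eqref{eq:energy} gives $\sum_{k\le n}c_kE_k\le\frac12nD^2-\frac12\sum_{k\le n}kc_k^2\|v^k\|^2$. Summing, we get
\[
t_nE_n+\frac12\sum_{k=1}^nkc_kt_k\|v^k\|^2\le nD^2.
\]
This proves the bound on $f$, and shows that $\sum_{k\le n}c_kt_k\|g^k\|^2\le2n^2D^2$.

Because $c_kt_k\ge\frac12(t_k^2-t_{k-1}^2)$, the weights $c_kt_k$ with $k\le n$ and $t_k\ge t_n/2$ add up to at least $\frac38t_n^2$. One of these indices therefore satisfies $\|g^k\|\le3nD/t_n$. It also satisfies $c_k\ge t_k/k\ge t_n/(2n)$. Lemma~\ref{lem:almost} now gives $\|g^n\|\le9nD/t_n$.

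For the last assertion, take $f(z)=|z|/t_n$ on $\mathbb R$ and $z^0=1$. For $k\le n$, the iterates are $\bar z^k=1-(kt_n)^{-1}\sum_{j\le k}jc_j\ge0$, with $v^k=1/t_n$.
\end{proof}

Now consider the convex program
\[
\min_{x\in\Omega}f_0(x)\quad\text{subject to}\quad F(x)=(f_1(x),\ldots,f_\nu(x))\le0,
\]
where $\Omega\subseteq\mathbb R^d$ is nonempty, closed and convex, and each $f_i:\mathbb R^d\to\mathbb R$ is convex. The dual function is $\psi(y)=\inf_{x\in\Omega}\{f_0(x)+\langle y,F(x)\rangle\}$ for $y\ge0$, and $\psi(y)=-\infty$ otherwise. The augmented Lagrangian is
\[
\mathcal L(x,y,c)=f_0(x)+\frac1{2c}\big(\|(y+cF(x))_+\|^2-\|y\|^2\big).
\]
Starting from $\bar y^0=y^0\ge0$, the method of \cite{ZZZ} computes, for $k\ge1$,
\begin{equation}\label{eq:alm}
\left\{
\begin{aligned}
&y^k=\tfrac1ky^0+\tfrac{k-1}k\bar y^{k-1},\\
&x^k\in\Omega\ \text{ with }\ \mathcal L(x^k,y^k,c_k)\le\inf_{x\in\Omega}\mathcal L(x,y^k,c_k)+\varepsilon_k^2/(2c_k),\\
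&\bar y^k=(y^k+c_kF(x^k))_+.
\end{aligned}\right.
\end{equation}
We use two facts from \cite{Roc76b}. First, $\inf_{x\in\Omega}\mathcal L(x,y,c)=\max_u\{\psi(u)-\|u-y\|^2/(2c)\}$. Second, by Proposition~6 there, $\|\bar y^k-P_{c_k}(y^k)\|\le\varepsilon_k$ for $T=\partial(-\psi)$.

\begin{corollary}\label{cor:alm}
Suppose that $\psi$ attains a finite maximum at $y^*$, that $\{c_k\}$ is nondecreasing, and that
\[
\Delta=9\|y^0-y^*\|+\sum_{k\ge1}k\varepsilon_k<\infty.
\]
Then the iterates \eqref{eq:alm} satisfy, for every $n\ge1$,
\[
\|F(x^n)_+\|\le\frac\Delta{t_n},\qquad|f_0(x^n)-\psi(y^*)|\le\frac{(\|y^*\|+2\Delta)\Delta}{t_n}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:convex}, Lemma~\ref{lem:inexact} and $nc_n\ge t_n$ give $\|y^n-\bar y^n\|/c_n\le\Delta/t_n$. Lemmas~\ref{lem:basic} and~\ref{lem:inexact} give $\|y^n\|\le\|y^*\|+\Delta$. The first assertion follows from $F(x^n)\le(\bar y^n-y^n)/c_n$. By the definition of $\psi$,
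\[
f_0(x^n)-\psi(y^*)\ge-\langle y^*,F(x^n)\rangle\ge-\|y^*\|\Delta/t_n.
\]
In the other direction, $\inf_{x\in\Omega}\mathcal L(x,y^n,c_n)\le\psi(y^*)$ and $\varepsilon_n\le\Delta/n$, so
\[
f_0(x^n)-\psi(y^*)\le\frac{\varepsilon_n^2+\|y^n\|^2-\|\bar y^n\|^2}{2c_n}
\le\frac{\Delta^2}{2t_n}+\frac{\|y^n\|\Delta}{t_n}.\qedhere
\]
\end{proof}

When there is no duality gap, $\psi(y^*)$ is the optimal value of the program. For $c_k=ck$, both bounds are $\bO(1/n^2)$.

\section{Conclusion}\label{sec:concl}

The acceleration of HiPPM depends strongly on the proximal parameters. For nondecreasing parameters, its worst-case gain over the PPM has order $n/m_n$. This is $n^{1/2}$ for a constant parameter, $n^{1/4}$ for linear growth, and a constant for geometric growth. For oscillating parameters, even full acceleration on all linear problems does not guarantee the same rate on nonlinear ones. Both losses disappear when the anchoring weights are matched to the parameters as in Remark~\ref{rem:matched}.

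The orders of $R_n$ in Theorems~\ref{th:mono} and~\ref{th:gap} are sharp. We have not determined the exact exponent for random parameters, where our bounds are $n^{-9/10-o(1)}\le R_n\le Cn^{-1/2}$. The largest possible growth of $R_n/\Rl_n$ over bounded parameter sequences also remains open.

\end{document}
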